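# Optimal jump-free continuation for solution curves of analytic systems of bounded corank

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuation method may jump to a wrong solution curve when two curves are close or when a curve turns sharply. In both situations the smallest singular value $\sigma$ of the normalized Jacobian is small, and the usual guarantees allow steps of length about $\sigma$. We determine, up to constant factors, how many evaluations of the system and its Jacobian are needed to avoid jumping. Suppose that the system is analytic, with bounded derivatives in a fixed complex neighborhood of a regular arc of length at most $L$, and that at most $k$ singular values fall below a fixed threshold on the arc. Then a sphere corrector whose radius does not depend on $\sigma$ traces the arc to a fixed tolerance with $O(L\log^{k+1}(1/\sigma))$ evaluations, in any dimension and without knowing $\sigma$. Conversely, for every $k$, and for $L$ between a constant and a small power of $1/\sigma$, every method needs this many evaluations in the worst case, even if it is randomized and is told $\sigma$. For systems with $r\ge2$ bounded derivatives and the same bound on the corank, the optimal count among methods that are not told $\sigma$ has order $L\sigma^{-2/r}$.

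**Keywords** Parameterized nonlinear equations · Continuation method · Sphere corrector · Curve-jumping · Lower bounds

**Mathematics Subject Classification (2020)** 65H20 · 65H10 · 65Y20

## 1 Introduction

A system

$$F(x,t)=0,\qquad x\in\mathbf R^n,\ t\in\mathbf R,$$

of $n$ equations generally defines several solution curves. A continuation method has to follow one of them from a known point to a target without passing to another.

Yu, Yu and Dong [20] singled out two causes of such curve-jumping: a second curve nearby, and an acute turn. They proposed to correct on a sphere. They showed that the sphere determines the next point uniquely when its diameter is below a geometric quantity, the *granularity* of the curve. But the granularity tends to zero as two curves approach each other. This leaves open how much work close curves and sharp turns really require.

We write $u=(x,t)$, use Euclidean norms and binary logarithms, and denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$. A $C^1$ path $y(s)$ of zeros of a map $H:\mathbf R^{m+1}\to\mathbf R^m$ is a *positive arc* if

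$$\det\begin{pmatrix}H'(y(s))\\ y'(s)^\top\end{pmatrix}>0 .$$

By the implicit function theorem, two positive arcs with the same initial point agree, up to parameterization, until one of them ends. Our assumptions are the following.

- A zero $u_0$ of $F$ is given between two *walls* $t=t_-$ and $t=t_+$. The unit-speed positive arc $c(s)$ with $c(0)=u_0$ first meets a wall at $s=\ell\le L$, where $L\ge1$. We put
$$\Gamma=c([0,\ell]),\qquad \sigma=\min_{u\in\Gamma}\sigma_n(F'(u))>0 .$$
- An integer $1\le k\le n$ and a number $0<\gamma\le1$ are given such that $\sigma_{n-k}(F')\ge\gamma$ on $\Gamma$. We call $k$ the *corank*. For $k=n$ the condition is empty.
- $F$ belongs to one of two classes. In class $\mathcal A$, it is holomorphic with $\|F'\|,\|F''\|\le1$ at all complex points within distance $1$ of $\Gamma$. In class $\mathcal C^r$, where $r\ge2$ is an integer, it is $C^r$ with $\|F^{(j)}\|\le1$ for $1\le j\le r$ at all real points within distance $1$ of $\Gamma$.

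The number $\sigma$ controls both difficulties. The curvature of $\Gamma$ is at most $1/\sigma$, and the normal hyperplane at a point of $\Gamma$ contains no other zero closer than $\sigma$.

An *evaluation* returns $F(u)$ and $F'(u)$ exactly at a chosen real point. A method *solves* the problem with tolerance $\varepsilon$ if it returns a point within $\varepsilon$ of $\Gamma$ and within $\varepsilon$ of a wall. Our lower bounds concern this weak task. Our algorithm also approximates the arc leading to that point.

Earlier approaches fall into three groups.

1. **Steps limited by conditioning.** Predictor–corrector methods [1] can be made safe by keeping each step inside a region of local uniqueness [5, 6, 20]. Steps proportional to $\sigma$ give the bound $O(L/\sigma)$. The sharper bounds of [3, 7, 14, 16] integrate a condition number, or the reciprocal of an isolation radius, along the path. They still grow like a power of $1/\sigma$ when a second curve accompanies $\Gamma$.

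2. **Predictors of high order.** Padé predictors [17] and validated Taylor models [11] take much longer steps in practice. These works do not prove bounds polylogarithmic in $1/\sigma$.

3. **Algebraic methods.** For explicitly given polynomials in a fixed number of variables, the topology of the curve can be computed in polynomial time [2, 13, 15]. Yomdin [19] gave related logarithmic bounds for analytic parameterizations of planar semialgebraic sets. These bounds depend on the degree, and they are not uniform in the dimension.

We prove the following, for fixed $k$, $\gamma$ and $\varepsilon\le1/5$, and for small $\sigma$. The constants do not depend on $n$.

| Class | Optimal number of evaluations | Scope of the lower bound |
|---|---|---|
| $\mathcal A$ | $\Theta\big(L\log^{k+1}(1/\sigma)\big)$ | randomized methods, even if told $\sigma$; $C_k\le L\le\sigma^{-1/C_k}$ |
| $\mathcal C^r$ | $\Theta\big(L\sigma^{-2/r}\big)$ | randomized methods not told $\sigma$; $L\ge2$ |

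Thus the classical order $L/\sigma$ is optimal in $\mathcal C^2$, and exponentially too large for analytic systems of bounded corank. For analytic plane curves the correct order is $L\log^2(1/\sigma)$. To our knowledge, matching bounds for this problem were not known.

The algorithm combines three established tools: Lyapunov–Schmidt reduction (see [10]), Chebyshev proxies (see [4]), and real algebraic geometry in fixed dimension [2, 15]. The analytic lower bound needs a construction, because an analytic function cannot hide a local bump. We build a curve of bounded length that passes through a full grid of about $\log^{k+1}(1/\sigma)$ points. It is a quantitative relative of the non-pluripolar curve of Diederich and Fornæss [8], and its equations are of the mountain-climbing type [9]. Hidden-path lower bounds go back at least to [12]. Fooling functions and Gaussian priors are standard in information-based complexity [18].

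Section 2 presents the method and the upper bounds. Section 3 gives examples, two of which prove the lower bounds.

## 2 A corrector for large spheres: first-exit corrector

A sphere larger than the granularity may meet the solution set many times. We select the right intersection by connectivity: it is the point where the current arc first leaves the ball.

At the current point $u$ we choose orthonormal coordinates $(w,y)\in\mathbf R^{n-k}\times\mathbf R^{k+1}$ centered at $u$. The well-conditioned equations determine $w=W(y)$, and $k$ equations $G(y)=0$ remain. The predictor consists of polynomial approximations $\widetilde W,\widetilde G$. We write

$$\Psi(y)=(W(y),y),\qquad \widetilde\Psi(y)=(\widetilde W(y),y),$$

and let $\tilde t(y)$ be the original $t$-coordinate of the point $\widetilde\Psi(y)$.

The method keeps a guess $\mu$ for $\sigma$ and sets

$$\delta=\theta\gamma\mu,\qquad h=\begin{cases}\kappa\gamma&\text{in class }\mathcal A,\\ \kappa(\mu\delta)^{1/r}&\text{in class }\mathcal C^r.\end{cases}\tag{1}$$

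The small constants $\kappa,\theta$ are fixed in Lemma 2. In this section, constants depend only on $k$ in class $\mathcal A$, and only on $k,r,\gamma$ in class $\mathcal C^r$. The corrector works in the set

$$B=\{y:\ \|y\|<h/2,\ \ t_-+10\delta<\tilde t(y)<t_+-10\delta\}.$$

**Algorithm 1: First-Exit Sphere Method**

**input** *The point $u_0$, the walls, the tolerance $\varepsilon$, the numbers $k,\gamma$, and the class.*

**begin** *Put $\mu=\min(\varepsilon,\gamma)/2$ and $u=u_0$.*

**while** *$u$ is farther than $30\delta$ from both walls:*

- *Predictor step. Compute $\widetilde W,\widetilde G$ at $u$ as in Lemmas 1 and 2.*
- *Corrector step. Find a zero $p_0$ of $\widetilde G$ with $\|p_0\|\le2\delta$. Let $A$ be the positive arc of $\widetilde G$ from $p_0$ to its first point $p_1\notin B$. Accept the step if $p_0,p_1$ exist and $\sigma_k(\widetilde G')\ge\mu$ on $A$. In that case compute $p$ within $\delta/8$ of $p_1$, put $u=\widetilde\Psi(p)$, and record $u$ and $\widetilde\Psi(A)$.*
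- *Precision adaptation. If the step is not accepted, replace $\mu$ by $\mu^2$ in class $\mathcal A$, or by $\mu/2$ in class $\mathcal C^r$. Update* (1)*, erase the record, and restart from $u=u_0$.*

**return** *$u$ and the record.*

The first lemma is the reduction, with constants independent of $n$. For $k=n$ there is no variable $w$, and $G=F$.

**Lemma 1** *Let $u$ be within $\delta\le\gamma^2/512$ of $\Gamma$, and put $\rho=\gamma/16$. After rotations of the domain and the range, write $F=(F_1,F_2)$ with $F_2\in\mathbf R^k$. For $\|y\|\le\rho$, the equation $F_1(w,y)=0$ has exactly one solution $w=W(y)$ with $\|w\|\le\rho$. With $G=F_2\circ\Psi$,*

$$\|W(y)\|\le\frac{8}{3\gamma}\Big(\delta+\frac{\|y\|^2}{2}\Big)\le\frac\rho6,\qquad \|W'\|\le\frac13,\qquad \|G\|\le\gamma,\qquad\|G''\|\le2 .\tag{2}$$

*Moreover, $\sigma_k(G'(y))\ge\sigma_n(F'(\Psi(y)))$, and $y(s)$ is a positive arc of $G$ exactly when $\Psi(y(s))$ is a positive arc of $F$.*

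*In class $\mathcal A$, the maps $W,G$ are holomorphic and* (2) *holds for complex $y$. In class $\mathcal C^r$, their derivatives up to order $r$ are bounded by a constant.*

*Proof* Use the singular vectors of $F'(u)$ as bases. At the origin, $\partial_yF_1=0$ and $\partial_wF_2=0$, while $\Sigma=\partial_wF_1$ is diagonal with entries at least $\gamma/2$. By changing the sign of one $y$-coordinate and of one component of $F_2$ if necessary, we make both changes of basis rotations.

For $\|w\|,\|y\|\le\rho$, the Jacobian differs from $F'(u)$ by at most $\gamma/8$. Thus $w\mapsto w-\Sigma^{-1}F_1(w,y)$ has Lipschitz constant $1/4$. Since $\|F_1(0,y)\|\le\delta+\|y\|^2/2$, it maps the ball $\|w\|\le\rho$ into itself. This gives $W$ and its bound. We also have $\|G\|\le\delta+2\rho\le\gamma$ and

$$\|(\partial_wF_1)^{-1}\|\le\frac8{3\gamma},\qquad \|\partial_yF_1\|,\ \|\partial_wF_2\|\le\frac\gamma8 .\tag{3}$$

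Differentiating $F_1\circ\Psi=0$ gives $\|W'\|\le1/3$ and $\|W''\|\le3/\gamma$. Hence $\|G''\|\le10/9+3/8<2$. The implicit function theorem and further differentiation give the smoothness assertions.

For $v\in\mathbf R^k$, the row vector $(-v^\top\partial_wF_2(\partial_wF_1)^{-1},\,v^\top)$ has norm at least $\|v\|$, and its product with $F'$ is $(0,v^\top G')$. This proves the inequality between singular values. Finally, the Schur complement formula gives

$$\det\begin{pmatrix}F'\\ (0,\ y'^\top)\end{pmatrix}=\det(\partial_wF_1)\,\det\begin{pmatrix}G'\\ y'^\top\end{pmatrix}.$$

Here $\det(\partial_wF_1)>0$, and $(0,y')$ has positive inner product with the tangent $\Psi'y'$. So the orientations agree. □

By (3), a Newton step in $w$ for $F_1(w,y)=0$ turns an error $\gamma e\le\rho/2$ into an error at most $2\gamma e^2$. Solving for $W$ separately at each interpolation point would lose a factor $\log\log(1/\mu)$. The next lemma avoids this loss by doubling the degree and the precision together.

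**Lemma 2** *There are constants $\kappa,\theta,M$ with the following property. Let $\mu\le\gamma/2$, let $\delta,h$ be given by* (1)*, and let $u$ be within $\delta$ of $\Gamma$. Then*

$$\theta\le1/512,\qquad 100M\delta\le\mu,\qquad100\delta\le h\le\rho,\tag{4}$$

*and one can compute polynomial maps $\widetilde W,\widetilde G$ such that, for real $\|y\|\le h$,*

$$\|W-\widetilde W\|,\ \|G-\widetilde G\|\le\frac{\mu\delta}{32},\qquad\|G'-\widetilde G'\|\le\frac\mu8,\qquad\|G''\|,\ \|\widetilde G''\|\le M.\tag{5}$$

*In class $\mathcal A$, the degrees are $O(\log(1/\mu))$ and $O(\log^{k+1}(1/\mu))$ evaluations suffice. In class $\mathcal C^r$, both numbers are $O(1)$.*

*Proof* Put $d=k+1$ and $K=[-h,h]^d$. We choose $\kappa$ first and $\theta$ afterwards.

*Class $\mathcal A$.* Put $\chi=h\sqrt d/\rho=16\kappa\sqrt d$, and take $\kappa$ so small that $\chi\le1/4$. Let $H$ be $W$ or $G$, and let $T_m$ be its Taylor polynomial of degree $m$. By Cauchy's estimate, $\|H-T_m\|\le2\gamma\chi^{m+1}$ on $K$, and $\|H-T_m\|\le\gamma2^{-m}$ on the complex ball of radius $\rho/2$.

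Let $I_m$ be tensor interpolation at the points with coordinates $h\cos(i\pi/m)$, $0\le i\le m$. The Lebesgue constant in one variable is at most $m+1$, so $\|I_m\|\le(m+1)^d$. Since $I_m$ reproduces $T_m$, data with errors at most $\gamma e$ yield an interpolant within

$$\gamma(m+1)^d(4\chi^{m+1}+e)\tag{6}$$

of both $H$ and $T_m$ on $K$. Put $e_m=2^{-m}/(4(6m)^d)$. Decrease $\kappa$ so that $4(m+1)^d\chi^{m+1}\le e_m/2$ for all $m\ge1$.

For $m=1,2,4,\dots$ we construct $W_m$ with $\|W-W_m\|\le\gamma e_m$ on $K$. By (2), $W_1=0$ will do when $\kappa,\theta$ are small. Given $W_m$, make one Newton step from $W_m(y)$ at each point $y$ of $I_{2m}$, and interpolate the results. The data errors are at most $2\gamma e_m^2$, and

$$2(2m+1)^de_m^2\le2(3m)^de_m^2=e_{2m}/2 .$$

So (6) gives the required bound for $W_{2m}$.

At the last level put $\widetilde W=W_m$, and let $\widetilde G$ interpolate the values $F_2(W_m(y),y)$. By (6), $\|\widetilde G-T_m\|\le\gamma2^{-m}$ on $K$, where $T_m$ now belongs to $G$. Apply Markov's inequality to $\widetilde G-T_m$ and Cauchy's estimate to $G-T_m$. They bound the derivatives of $G-\widetilde G$ of orders $0,1,2$ by $O(m^42^{-m}/\gamma)$.

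Since $\gamma\ge\mu$ and $\delta\ge\theta\mu^2$, a level $m=O(\log(1/\mu))$ gives (5) with $M=3$. The numbers of evaluations at the successive levels have sum $O(m^d)$. A small $\theta$ gives (4).

*Class $\mathcal C^r$.* We have $h\ge\kappa\sqrt{\mu\delta}\ge\kappa\delta/\sqrt\theta$, so a small $\theta$ ensures $100\delta\le h$. For small $\kappa$, the cube $K$ lies in the ball of radius $\rho$, and $W=O(h)$ on $K$ by (2).

At each point of a uniform tensor grid with $r$ points per direction, make $\lceil\log r\rceil$ Newton steps from $w=0$. This gives $W$, and then $G$, with error $O(h^r)$. Interpolation reproduces the Taylor polynomials of degree $r-1$. After scaling $K$ to the unit cube, we see that the derivatives of order $i\le2$ have errors $O(h^{r-i})$, with constants independent of $\kappa,\theta$. Now $h^r=\kappa^r\mu\delta$ and $h^{r-1}\le\kappa\mu$. Thus a small $\kappa$ gives (5), and a small $\theta$ gives (4). □

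The following lemma is used in both directions. It shows that accepted steps are correct, and that a small enough guess is accepted.

**Lemma 3** *Let $(H,\widetilde H)$ be $(G,\widetilde G)$ or $(\widetilde G,G)$. Let $y:[0,S]\to\mathbf R^{k+1}$ be a unit-speed positive arc of $H$ with $\|y\|\le3h/4$ and $\sigma_k(H'(y))\ge\mu$. Then $y$ extends to $[-4\delta,S+4\delta]$, and on this interval there is a positive arc $\tilde y$ of $\widetilde H$ with*

$$\|\tilde y-y\|\le\delta/8,\qquad\|\widetilde H'(\tilde y)-H'(y)\|\le\mu/4 .$$

*Every zero $p$ of $\widetilde H$ with $\|p-y(0)\|\le3\delta$ equals $\tilde y(s')$ for some $|s'|\le4\delta$.*

*Proof* Within distance $4\delta$ of the arc we have $\sigma_k(H')\ge\mu/2$, so the extension exists. Put $\zeta=y'$. The relations $H''[\zeta,\zeta]+H'\zeta'=0$ and $\zeta'\perp\zeta$ give $\|\zeta'\|\le2M/\mu$.

For fixed $s$, consider the map

$$v\mapsto\Big(\widetilde H(y+v),\ \frac\mu2\zeta^\top v\Big),\qquad\|v\|\le7\delta .$$

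By (4), the points $y+v$ lie in the ball of radius $h$. The derivative of this map is within $7M\delta+\mu/8\le\mu/4$ of the matrix with rows $H'(y)$ and $\frac\mu2\zeta^\top$. That matrix has positive determinant and smallest singular value at least $\mu/2$. The contraction principle gives exactly one zero $v(s)$, and

$$\|v(s)\|\le\frac4\mu\cdot\frac{\mu\delta}{32}=\frac\delta8 .$$

By the implicit function theorem, $\tilde y=y+v$ is $C^1$. Differentiating $\zeta^\top v=0$ gives $\zeta^\top\tilde y'=1-\zeta'^\top v>0$. The matrix with rows $\widetilde H'(\tilde y)$ and $\zeta^\top$ has positive determinant, so $\tilde y$ is a positive arc.

Finally, put $\varphi(s)=\zeta(s)^\top(p-y(s))$. For $|s|\le4\delta$ we have $\|p-y(s)\|\le7\delta$, and hence $\varphi'\le-1+14M\delta/\mu\le-3/4$. Since $|\varphi(0)|\le3\delta$, there is a zero $s'$ of $\varphi$ in this interval. Uniqueness gives $p=\tilde y(s')$. □

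In counting operations we use exact real arithmetic with comparisons and square roots. As is customary, a singular value decomposition is charged $O(n^3)$ operations.

**Theorem 1** *Under the assumptions of Section 1, put $\sigma_0=\min(\sigma,\varepsilon,\gamma)/2$. Algorithm 1, which is given neither $\sigma$ nor $L$, stops and has the following properties.*

1. *There are parameters $0=s_0<s_1<\cdots<\ell$ such that the recorded points satisfy $\|u_j-c(s_j)\|\le\varepsilon$. The $j$th recorded arc is within Hausdorff distance $\varepsilon$ of $c([s_{j-1},s_j])$. The returned point is within $\varepsilon$ of a wall.*
2. *In class $\mathcal A$, the record contains $O(L/\gamma)$ points. Including all restarts, the method uses*
$$O\big(\gamma^{-1}L\log^{k+1}(1/\sigma_0)\big)$$
*evaluations and $O(\gamma^{-1}Ln^3\log^{C}(1/\sigma_0))$ operations. The constants, including $C$, depend only on $k$.*
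3. *In class $\mathcal C^r$, it uses $O(L\sigma_0^{-2/r})$ evaluations, with a constant depending only on $k,r,\gamma$.*

*Proof* We maintain the invariant $\|u_j-c(s_j)\|\le\delta$. By Lemma 1, $c(s_j)=\Psi(y_*)$ with $\|y_*\|\le\delta$. By (2) and (5),

$$\|\widetilde\Psi(p)-\Psi(y)\|\le1.1\,\|p-y\|+\delta/32 .\tag{7}$$

Any choice of $p_0$ is within $3\delta$ of $y_*$. Hence $\widetilde\Psi(p_0)$ is within $5\delta$ of $u_j$, and $p_0\in B$.

*Accepted steps are correct.* The accepted arc $A$ has length $S>4\delta$. Indeed, either $\|p_1\|=h/2$, or its image under $\widetilde\Psi$ starts at least $25\delta$ from the walls and ends $10\delta$ from one of them.

Apply Lemma 3 to $A$, with $(H,\widetilde H)=(\widetilde G,G)$. We obtain a positive arc $\tilde y$ of $G$ with $y_*=\tilde y(s')$ and $|s'|\le4\delta$. On $[s',S]$, the path $\Psi\circ\tilde y$ is a positive arc of $F$ starting at $c(s_j)$. It is therefore a parameterization of some $c([s_j,s_{j+1}])$.

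By (7), this piece is within Hausdorff distance $5\delta$ of $\widetilde\Psi(A)$. In particular it meets no wall, so $s_{j+1}<\ell$. Also by (7), $\|u_{j+1}-c(s_{j+1})\|\le\delta$.

If $\|p_1\|=h/2$, then $s_{j+1}-s_j\ge h/2-2\delta\ge h/4$. Otherwise $u_{j+1}$ is within $30\delta$ of a wall, and the method stops. So each value of $\mu$ is used for at most $4L/h+1$ steps.

*Every step is accepted if $\mu\le\sigma/2$.* Follow $c$ from $s_j$ until it meets a wall or its $y$-coordinate has norm $3h/4$. Since $\|W\|\le\rho/6$, continuity and the uniqueness in Lemma 1 keep this piece on the graph of $W$. Its projection is a positive arc of $G$, of length $S>4\delta$, on which $\sigma_k(G')\ge2\mu$.

Apply Lemma 3 with $(H,\widetilde H)=(G,\widetilde G)$. The point $\tilde y(0)$ is a possible choice of $p_0$, and every possible choice has the form $\tilde y(s')$ with $|s'|\le4\delta$. We have $\tilde y(S)\notin B$, by (4) and (7). Along $\tilde y$,

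$$\sigma_k(\widetilde G')\ge2\mu-4M\delta-\mu/4\ge\mu .$$

So the step is accepted. As $30\delta\le\varepsilon$, assertion 1 follows.

*Evaluations.* The last guess is at least $\sigma_0^2$ in class $\mathcal A$, and at least $\sigma_0/2$ in class $\mathcal C^r$. By Lemma 2, a guess $\mu$ costs $O(\gamma^{-1}L\log^{k+1}(1/\mu))$ or $O(L\mu^{-2/r})$ evaluations, respectively. In both cases these bounds form a geometric progression, which gives the stated counts.

*Operations.* We use the following classical facts [2, 15]. In a fixed number of real variables, one can eliminate quantifiers, describe the connected components of a semialgebraic set, and find a sample point in each component. The number of operations is polynomial in the size of the defining formula and in the degrees.

Find $p_0$ as a sample point and check that it is regular. Compute the components of

$$\{y\in B\setminus\{p_0\}:\ \widetilde G(y)=0,\ \operatorname{rank}\widetilde G'(y)=k\},$$

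and select the one that leaves $p_0$ in the positive direction. The step is accepted exactly when $\sigma_k(\widetilde G')\ge\mu$ on this component and its closure contains a point outside $B$. That point is $p_1$, and bisection on its coordinates gives $p$.

All these tests are first-order conditions in $O(k)$ variables. They cost $O(\log^C(1/\mu))$ operations. The linear algebra costs $O(n^3)$ operations per evaluation, and the interpolation costs $O(n\log^C(1/\mu))$ per step. □

## 3 Examples and lower bounds

The first two examples illustrate Theorem 1. The other two show that its evaluation counts are sharp.

**Example 1** Consider the concentric circles used as a test in [20],

$$(x^2+t^2-1)\big(x^2+t^2-(1+\eta)^2\big)=0,\qquad0<\eta\le1/2,$$

with $u_0=(1,0)$ and walls $t=\pm1/2$. After division by an absolute constant, the system is in $\mathcal A$, with $k=n=1$ and $\sigma$ of order $\eta$. A corrector sphere of [20] with diameter $2\eta$ already meets the outer circle. So steps below the granularity number at least $1/(4\eta)$. For a fixed tolerance, Algorithm 1 records $O(1)$ points and uses $O(\log^2(1/\eta))$ evaluations.

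**Example 2** Let $F(x,t)=x-T(x,t)$, where $\partial_xT$ has Frobenius norm at most $\Lambda$ on $\Gamma$. This is the form of a discretized integral equation with a square-integrable kernel. At most $4\Lambda^2$ singular values of $\partial_xT$ exceed $1/2$, so at most $4\Lambda^2$ singular values of $F'$ are below $1/2$. If $\Lambda$, $L$ and the analytic bounds are uniform in the mesh, Theorem 1 gives a bound polylogarithmic in $1/\sigma$, with constants independent of the mesh.

For lower bounds it is enough to construct systems with at most $k$ equations. Appending new variables and equations $x_i=0$ adds only singular values equal to $1$. Changing the sign of one equation fixes the orientation. Methods may be adaptive and randomized, with measurable rules and unlimited computation.

**Example 3** Two parallel lines give the lower bound for finite smoothness.

**Theorem 2** *For each $r\ge2$ there is a constant $C$ with the following property. Let $n\ge k\ge1$, $0<\gamma\le1$, $L\ge2$ and $\varepsilon\le1/5$. Suppose that a method solves every problem in $\mathcal C^r$ with these parameters with probability at least $2/3$, whatever the value of $\sigma$. Then for every $\sigma\le1/C$ there is a problem with this value of $\sigma$ on which its expected number of evaluations is at least $L\sigma^{-2/r}/C$.*

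*Proof* Fix a smooth even function $\varphi$, supported in $[-1,1]$, with $\varphi(0)=1$ and $\varphi'>0$ on $(-1,0)$. For small $\beta>0$ put $w=\beta^{2/r}$ and $N=\lfloor L/(8w)\rfloor$, and define

$$F_0=\frac{x^2-\beta^2}{a},\qquad F_i=F_0+\frac{2\beta^2}{a}\,\varphi\Big(\frac tw-2i+1\Big),\quad1\le i\le N .$$

A constant $a=a(r)$ puts all these maps in $\mathcal C^r$. Take $u_0=(\beta,0)$ and the walls $t=-1/2$ and $t=L/4+1/2$.

For $F_0$ the curve is a straight line to the upper wall, and $\sigma=2\beta/a$. For $F_i$ it makes a regular turn in the strip $(2i-2)w<t<2iw$ and returns along $x=-\beta$ to the lower wall. Its length is at most $L/2+1/2+2\beta\le L$.

No answer is correct for both $F_0$ and $F_i$, and their evaluations agree outside the $i$th strip. So on $F_0$ the method evaluates in each of the $N$ disjoint strips with probability at least $1/3$. □

**Example 4** We now construct the analytic example. Fix $k$, and let $D=3^m$ with $m\ge1$. Call a quantity *moderate* if its absolute value is at most $2^{CD}$, where $C$ depends only on $k$. Put

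$$\lambda=4\cdot3^k,\qquad q(z)=4(\lambda z)^3-3\lambda z,\qquad\omega_j=1+\frac j{k+1}\quad(0\le j\le k).$$

Let $Q_i$ be the $i$th iterate of $q$, and let $Q=Q_m$, which has degree $D$. Define $g:\mathbf R^{k+1}\to\mathbf R^k$ by

$$g_j(x,t)=\omega_jQ(2\sin x_j)-Q(\cos t),\qquad1\le j\le k .$$

Let $\Gamma_0$ be the set of zeros of $g$ with all $|x_j|\le\pi/6$.

Induction gives $|Q_i(z)|\le(\sqrt{7\lambda^3}\max(1,|z|))^{3^i}$ for complex $z$. Hence $g$ and its derivatives of any fixed order are moderate on every fixed tube $\|\operatorname{Im}u\|\le\mathrm{const}$.

**Lemma 4**

1. *$Q$ has $D$ real zeros. They lie in $[-1/2,1/2]$, and $|Q'|\ge2$ at each of them.*
2. *$1/\sigma_k(g')$ is moderate on $\Gamma_0$.*
3. *$\Gamma_0$ is a single curve $c_0(s)=(x(s),t(s))$, $s\in\mathbf R$, parameterized by arclength with $t(0)=0$. It meets each hyperplane $t=i\pi$, $i\in\mathbf Z$, exactly once, in increasing order. The length between consecutive crossings is bounded in terms of $k$ alone.*
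4. *Put $V(s)=Q(\cos t(s))$. Then $1/V'$ is moderate wherever $|V|\le1/2$.*

*Proof* The polynomial $q$ is a rescaled Chebyshev polynomial. It is odd, with critical points $\pm1/(2\lambda)$ and critical values $\mp1$. Each value in $(-1,1)$ has three preimages, all in $[-1/\lambda,1/\lambda]$. Each value outside $[-1,1]$ has one real preimage. The identity $q(\lambda^{-1}\cos\phi)=\cos3\phi$ shows that

$$|q(z)|\le1/2\ \Longrightarrow\ |q'(z)|\ge2\lambda .\tag{8}$$

Assertion 1 follows.

For $z\ge1/2$ we have $q(z)\ge4z$ and $q'(z)>1$. Put $b_i=Q_i(1)$ and $b_{-1}=0$, so that $b_0=1$ and $b_{i+1}\ge4b_i$. Induction gives two facts for real $z$.

(a) $|Q_i(z)|<b_i$ for $|z|<1$, and $Q_i$ is increasing on $[1,\infty)$.

(b) If $|v|>b_{i-1}$, then $Q_i(z)=v$ has exactly one real solution.

*Connectedness.* Let

$$Z_i=\{z\in\mathbf R^{k+1}:\ \omega_0Q_i(z_0)=\dots=\omega_kQ_i(z_k)\},$$

and denote the common value by $v$. We claim that $Z_i$ is the image of an injective continuous path along which $v$ tends to $-\infty$ and $+\infty$ at the two ends. This holds for the line $Z_0$.

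Suppose that it holds for $Z_i$. By (b), each level $v=\pm\omega_jb_i$ contains exactly one point of $Z_i$. By (a), the path therefore satisfies $z_j<-1$, then $|z_j|<1$, then $z_j>1$, on three consecutive intervals. The middle intervals are strictly nested and increase with $j$.

Take the preimage under $q$ in the coordinate $z_0$ alone. It is traced by one injective path. This path follows the old one on the left branch of $q^{-1}$ until the old coordinate reaches $1$. It goes back on the middle branch until the old coordinate reaches $-1$, and then goes forward on the right branch.

Only the innermost middle interval has been repeated. So $z_1,\dots,z_k$ keep their three-interval patterns and their nesting. Repeating the operation for $z_1,\dots,z_k$, in this order, produces $Z_{i+1}$ and proves the claim.

It follows that $Z_m\cap\{|z_0|\le1\}$ is a single arc. On it, $|z_0|=1$ only at the ends, and $|z_j|<1$ for $j\ge1$. Under the substitution $z_0=\cos t$, $z_j=2\sin x_j$, each interval $i\pi\le t\le(i+1)\pi$ carries one copy of this arc. Consecutive copies share an endpoint, and their union is $\Gamma_0$.

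*Regularity.* Put

$$p_0=-Q'(\cos t)\sin t,\qquad p_j=2\omega_jQ'(2\sin x_j)\cos x_j .$$

The maximal minors of $g'$ are, up to sign, the products of all but one of $p_0,\dots,p_k$.

In the product $Q'(z)=\prod_{i<m}q'(Q_i(z))$, at most one factor has modulus below $1$. Indeed, after such a factor all later iterates exceed $1/2$ in modulus, by (8). Also, $|q'(y)|$ is at least the distance from $y$ to the nearest critical point. Hence if $|Q'(z)|\le\eta<1$, some iterate of $z$ is within $\eta$ of a critical point. Then $|Q(z)|$ is within a moderate multiple of $\eta$ of some $b_i$ with $0\le i<m$. Similarly, if $|\sin t|\le\eta$, then $|Q(\cos t)|$ is within a moderate multiple of $\eta$ of $b_m$.

So there is $\eta_0>0$, with $1/\eta_0$ moderate, such that on $\Gamma_0$

$$|p_j|<\eta_0\ \Longrightarrow\ \big||v|-\omega_jb_i\big|<\frac1{4(k+1)}\ \text{ for some }0\le i\le m .$$

The numbers $\omega_jb_i$ are at least $1$, and any two of them differ by at least $1/(k+1)$. Thus at most one $|p_j|$ is below $\eta_0$, and none is when $|v|\le1/2$.

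Some minor is therefore at least $\eta_0^k$ in modulus, which proves assertion 2. Assertion 4 follows from $V'=p_0t'=p_jx_j'$ and $\|c_0'\|=1$.

*Length.* The sets $K_i=Q_i^{-1}([-1,1])$ decrease, and $K_1=[-1/\lambda,1/\lambda]$. By (8), their measures satisfy $|K_i|\le2(2/\lambda)^i$.

Fix a value $z_j\notin K_i$, where $i\le m$. On $Z_m$ it determines every other value $Q(z_l)$, and

$$|Q(z_l)|>b_{m-i}/2>b_{m-i-1}.$$

By (b), it determines $Q_i(z_l)$ as well. So at most $3^{ik}$ points of $Z_m$ have this $j$th coordinate. For $z_j\in K_m$ there are at most $3^{mk}$ such points.

The total variation of a coordinate is the integral of its number of preimages. On one copy of the arc, the variation of $z_j$ is therefore at most

$$\sum_{i\ge0}|K_i|\,3^{(i+1)k}\le2\cdot3^k\sum_{i\ge0}2^{-i}=4\cdot3^k .$$

The variation of $x_j$ is no larger. For $t$, use $|dt/dz_0|\le2$ on $K_1$, and the bound $3^k$ on the number of preimages outside $K_1$. Its variation is at most $(8+\pi)3^k$. This completes assertion 3. □

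Let $J$ be an integer with $1\le J\le2^D$. A *node* is a point with $|x_j|\le\pi/6$ and $0<t<J\pi$ at which $Q(\cos t)$ and all $Q(2\sin x_j)$ vanish. The nodes form a product grid of

$$N=JD^{k+1}$$

points, and all of them lie on $\Gamma_0$. To the $i$th node $(x^*,t^*)$ attach the entire function

$$\phi_i(x,t)=c_i\,\frac{\sin t\;Q(\cos t)}{t-t^*}\prod_{j=1}^k\frac{Q(2\sin x_j)}{x_j-x_j^*},$$

where $c_i$ makes its value at that node equal to $1$. By Lemma 4(1), $|c_i|\le1$. The function $\phi_i$ vanishes at all other nodes and on the hyperplane $t=0$. By the maximum principle, it is moderate on fixed tubes.

Put $\alpha=10^{-5}$ and $\tau=\alpha/N$. Call $\xi\in\mathbf R^N$ *generic* if $|\xi_i|\le N$ and $\big||\xi_i|-\tau\big|\ge N^{-2}$ for all $i$. Define

$$P_\xi=\sum_i\xi_i\phi_i,\qquad\Phi_\xi=P_\xi^2+R^2Q(\cos t)^2-\tau^2,$$

$$F_\xi=\frac1a\big(\pm(g_1^2-\beta^2\Phi_\xi),\ g_2,\dots,g_k\big).\tag{9}$$

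The zero set of $F_\xi$ contains two very close copies of $\Gamma_0$. They join in an acute turn before any node with $|\xi_i|<\tau$. The next lemma makes this precise.

**Lemma 5** *There are moderate numbers $R,1/\beta,a$, a sign in* (9)*, and a point $u_0$, all independent of $\xi$, with the following property. For generic $\xi$, the map $F_\xi$ with initial point $u_0$ and walls $t=-1/2$, $t=J\pi+1/2$ is a problem in $\mathcal A$. Its length is $O(J)$, with a constant depending only on $k$, and $1/\sigma$ is moderate.*

*If $\min_i|\xi_i|>\tau$, then $\Gamma$ ends on the upper wall and $t\ge-1/20$ on $\Gamma$. Otherwise $\Gamma$ ends on the lower wall and $t\le J\pi+1/20$ on $\Gamma$.*

*Proof* We choose $R$, then $\beta$, then $a$. Let $s_-$ be the last negative parameter with $t(s_-)=-1$, and let $s_+$ be the first with $t(s_+)=J\pi+1$. By Lemma 4, $s_+-s_-=O(J)$. On $[s_-,s_+]$ put

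$$P(s)=P_\xi(c_0(s)),\qquad f(s)=\Phi_\xi(c_0(s))=P^2+R^2V^2-\tau^2 .$$

Both $P$ and $P'$ are moderate. Put $\nu=\tau/(4N^2)$, so that $|\xi_i^2-\tau^2|\ge4\nu$ for all $i$.

*Choice of $R$.* We claim that, for a large moderate $R$,

$$|f(s)|\le\nu\ \Longrightarrow\ |f'(s)|\ge1\ \text{ and }\ \min_i|\xi_i|<\tau .\tag{10}$$

Where $t(s)\notin(0,J\pi)$ we have $|\cos t|>1/2$, so $|V|\ge1$ and $f>\nu$. Suppose that $|f(s)|\le\nu$. Then $|V(s)|\le2/R$. By Lemma 4(4), there is a node, say the $i$th, whose parameter differs from $s$ by at most a moderate multiple of $1/R$. For large $R$ we get $|P(s)^2-\xi_i^2|\le\nu$.

Hence $R^2V(s)^2$ is within $2\nu$ of $\tau^2-\xi_i^2$. This forces $|\xi_i|<\tau$ and $R^2V(s)^2\ge2\nu$. Consequently

$$|f'|\ge2R\sqrt{2\nu}\,|V'|-2|PP'|\ge1$$

for a large moderate $R$. This proves (10).

*Coordinates near $\Gamma_0$.* By Lemma 4(2), the derivatives of $c_0$ of any fixed order are moderate. The contraction argument of Lemma 3 solves

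$$g(X)=v,\qquad c_0'(s)^\top(X-c_0(s))=0$$

for $X=X(s,v)$ near $c_0(s)$ when $\|v\|\le r_0$, where $1/r_0$ is moderate. Implicit differentiation shows that the first and second derivatives of $X$ are moderate. After decreasing $r_0$, we have $1/2\le\|\partial_sX\|\le2$ and $\|X-c_0(s)\|\le1/20$. Since $g'\partial_vX=I$ and $g'\partial_sX=0$, the map $X$ is a local diffeomorphism.

Choose a moderate $Z$ with $Z^2>|\Phi_\xi|$ at all real points, for all generic $\xi$. Take $\beta\le r_0/Z$. On the rectangle $[s_-,s_+]\times[-Z,Z]$ put

$$Y(s,z)=X\big(s,(\beta z,0,\dots,0)\big),\qquad\psi(s,z)=z^2-\Phi_\xi(Y(s,z)).$$

Then $F_\xi(Y)=0$ exactly when $\psi=0$, and $\psi$ has no zero with $|z|=Z$. The second derivatives of $\psi$ are moderate, uniformly in $\beta$. For small $\beta$, with $1/\beta$ still moderate, $\psi$ is strictly convex in $z$ and is within $\nu/10$ of $z^2-f(s)$ in the $C^1$ norm.

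*Conditioning and length.* Consider a zero of $\psi$. If $|f|>\nu$ there, then $z^2\ge0.9\nu$ and $|\partial_z\psi|\ge\sqrt\nu$. Otherwise $|\partial_s\psi|\ge0.9$, by (10). So $\|\nabla\psi\|\ge\nu$ on the zero set, which is a compact one-dimensional manifold with boundary on $s=s_\pm$.

In the coordinates $(s,v)$, the last $k-1$ components of $aF_\xi$ are $v_2,\dots,v_k$. At the zeros just considered, the gradient of its first component with respect to $(s,v_1)$ has norm at least $\beta^2\nu$. Since $X'$ is moderate, so is $1/\sigma_k(aF_\xi')$ at these zeros.

The bounds on $\nabla\psi$ and $\psi''$ show that, in discs of a radius with moderate reciprocal, the zero set lies on Lipschitz graphs. Covering the rectangle by such discs bounds its length by a moderate multiple of $s_+-s_-$, uniformly in $\beta$. By convexity, the total variation of $s$ on the zero set is at most $2(s_+-s_-)$. Now $\|\partial_sY\|\le2$, and $\|\partial_zY\|$ is at most a moderate multiple of $\beta$. So for small $\beta$ the image of the zero set under $Y$ has length at most $5(s_+-s_-)$.

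Finally, a moderate $a$ gives $\|F_\xi'\|,\|F_\xi''\|\le1$ on the whole tube $\|\operatorname{Im}u\|\le1$.

*The initial point and the exit.* At $s=0$ the tangent of $\Gamma_0$ is parallel to the $t$-axis, because $p_0=0$ there. Hence $Y(0,z)$ lies in the hyperplane $t=0$, where $P_\xi=0$. Put

$$u_0=Y\Big(0,\sqrt{R^2b_m^2-\tau^2}\Big).$$

Both $u_0$ and $F_\xi'(u_0)$ are independent of $\xi$. Choose the sign in (9) so that $s$ initially increases along the positive arc.

Since $f>\nu$ on $[s_-,0]$, the component of $\{\psi=0\}$ through the initial point continues backward as a graph to $s=s_-$. So it is not a closed curve, and its forward end lies on $s=s_-$ or $s=s_+$.

If all $|\xi_i|>\tau$, then $f>\nu$ everywhere, by (10). The component is a graph over $s$, and it runs forward to $s_+$.

If some $|\xi_i|<\tau$, then $f\le-4\nu$ at the parameter of the $i$th node, and $\psi>0$ on the whole segment over that parameter. The component cannot cross this segment, so it returns to $s_-$.

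The assertions about $t$ follow from Lemma 4(3) and $\|Y-c_0(s)\|\le1/20$. □

An evaluation of $F_\xi$ is determined by $P_\xi(u)$ and $\nabla P_\xi(u)$, that is, by $k+2$ linear functionals of $\xi$. It remains to show that many functionals are needed.

**Lemma 6** *Let $\xi$ be a standard Gaussian vector in $\mathbf R^N$. A deterministic procedure that reads at most $N/16$ adaptively chosen linear functionals of $\xi$, and then decides whether $\min_i|\xi_i|<\tau$, errs with probability at least $\alpha^2/2$.*

*Proof* We may assume that the functionals are orthonormal and that their number is exactly $N'=\lfloor N/16\rfloor$. By induction, the answers are independent standard Gaussians. Given the list $T$ of answers, $\xi$ is Gaussian with some mean $\bar\xi$, and its covariance is an orthogonal projector of rank $N-N'$. Moreover, $\mathbf E\|\bar\xi\|^2=N'$.

Let $U$ be the number of indices with $|\xi_i|<\tau$, and put $p=\mathbf P(U\ge1\mid T)$. Independence of the coordinates gives $\mathbf EU\le\alpha$ and $\mathbf E[U(U-1)]\le\alpha^2$. By Markov's inequality, the event

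$$\mathcal G=\{\|\bar\xi\|^2\le N/4,\ \ p\le1/2\}$$

has probability at least $3/4-2\alpha\ge1/2$.

On $\mathcal G$, at most $N/4$ coordinates have $|\bar\xi_i|>1$, and at most $N/12$ have conditional variance below $1/4$. At least $N/2$ coordinates remain. Each of them has conditional density at least $e^{-8}/\sqrt{2\pi}\ge2\alpha$ on $[-\tau,\tau]$. Thus $\mathbf E[U\mid T]\ge2\alpha^2$ on $\mathcal G$.

The conditional error probability is at least $\min(p,1-p)$, which equals $p$ on $\mathcal G$. Since $\mathbf 1_{U\ge1}\ge U-U(U-1)/2$, the error probability is at least

$$\mathbf E[p\,\mathbf 1_{\mathcal G}]\ge2\alpha^2\,\mathbf P(\mathcal G)-\alpha^2/2\ge\alpha^2/2 .\qquad\square$$

**Theorem 3** *For each $k\ge1$ there is a constant $C$ with the following property. Let $n\ge k$, $0<\gamma\le1$, $\varepsilon\le1/5$, $L\ge C$ and $0<\sigma_*\le L^{-C}$. Suppose that a method solves, with probability at least $2/3$, every problem in $\mathcal A$ that has these parameters and satisfies $\sigma\ge\sigma_*$. Then its worst-case number of evaluations is at least*

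$$C^{-1}L\log^{k+1}(1/\sigma_*).$$

*The method may depend on all the parameters, including $\sigma_*$.*

*Proof* Lemma 5 gives problems of length at most $C_1J$ with $\sigma\ge2^{-C_1D}$, where $C_1\ge1$ depends only on $k$. Let $J=\lfloor L/C_1\rfloor$, and let $D$ be the largest power of $3$ with $C_1D\le\log(1/\sigma_*)$. For large $C$ we have $D\ge3$, $1\le J\le2^D$ and $3/N<\alpha^2/4$. A standard Gaussian vector fails to be generic with probability at most $3/N$.

Suppose that $E$ evaluations always suffice. For generic $\xi$, a correct answer for $F_\xi$ identifies the wall on which $\Gamma$ ends, because $2\varepsilon<1/2-1/20$. By Lemma 5, it decides whether $\min_i|\xi_i|<\tau$.

A majority vote over an absolute number $C_2$ of independent runs reduces the error on each generic $\xi$ to at most $\alpha^2/4$. On other inputs, stop each run after $E$ evaluations. The error for Gaussian $\xi$ is then less than $\alpha^2/2$, and this remains true for some fixed choice of the method's randomness. Lemma 6 gives

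$$C_2(k+2)E>\frac N{16}=\frac{JD^{k+1}}{16}.$$

Since $J\ge L/(2C_1)$ and $D>\log(1/\sigma_*)/(3C_1)$, the theorem follows. □

Taking $n=k$ arbitrarily large shows that the corank assumption cannot be dropped. No method solves all analytic problems with a number of evaluations polynomial in $n$, $L$ and $\log(1/\sigma)$.

## 4 Conclusion

For analytic systems of bounded corank, close curves and sharp turns need not shorten the steps of a continuation method. A sphere of fixed radius is safe if the corrector returns the first exit of a sufficiently accurate model curve. The resulting $O(L\log^{k+1}(1/\sigma))$ evaluations are optimal in the range of Theorem 3. With only $r$ derivatives, the optimal order for methods not told $\sigma$ is $L\sigma^{-2/r}$.

These results assume exact real arithmetic, their constants grow rapidly with $k$, and we report no numerical experiments. We have not determined the complexity in class $\mathcal C^r$ when a lower bound for $\sigma$ is supplied in advance.
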